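# Perfect separation of outliers by weighted embedding of metric space data

Claude

*Autonomous unpublished manuscript*

**Abstract**
This work studies when weighted kernel point projection (WKPP) ranks every outlier of a metric space sample as more outlying than every regular observation. The existing guarantee covers one iteration, one embedding dimension and one cluster of outliers, and in the worst case it needs relative cluster diameters of order $n^{-1/2}$. We remove all four restrictions. For an outlier proportion $\varepsilon$, the critical ratio of diameter to separation over all metric spaces is shown to be of order $\sqrt{\varepsilon}(1-2\varepsilon)$, with exact constants as $\varepsilon\to0$ and as $\varepsilon\to1/2$. For any number of clusters, the weight function $x^\alpha$ guarantees separation at all iterations precisely when $-1<\alpha<1/2$. For outliers with no cluster structure, we prove eventual separation in every dimension with $\alpha=-1/2$, and show that no other exponent has this property.

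**Keywords** Distance matrix · Iterative reweighting · Multidimensional scaling · Outlier detection

**Mathematics Subject Classification** 62H25 · 62G35

## 1 Introduction

Many data sets, such as samples of directions or correlation matrices, are most naturally described by the distances between their observations. Such data are hard to inspect visually, so it is important to know when an automatic outlier detection method can be trusted.

Heinonen et al. (2025) proposed WKPP for this task. The method embeds the sample in $\mathbb R^p$ by multidimensional scaling (MDS) and repeatedly reweights the points by a function $g$ of their Mahalanobis distances. Their outlier detection guarantee, Theorem 5 of that paper, gives a condition under which the weights separate the outliers perfectly from the bulk. It treats one iteration, $p=1$ and a single cluster of outliers, and its condition can force the clusters to shrink at the rate $n^{-1/2}$. To our knowledge, no stronger guarantee for WKPP is available. Our purpose is to find out how much within-group variation the method tolerates and what the iteration achieves. Two other lines of research are relevant to this.

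Regarding spectral embeddings, Little et al. (2023) and Abbe et al. (2022) prove exact cluster recovery under sub-Gaussian noise in Euclidean and Hilbert spaces. See also Lin et al. (2026) for kernel spectral clustering and Zeng et al. (2026) for a review of noisy MDS. Within their probabilistic models, such results can allow more noise than any worst-case bound, but they do not cover arbitrary samples in a metric space. Cheng and Mishne (2020) separate small clusters from a background by a sum of squared Laplacian eigenvectors. This resembles the first step of WKPP, and their result assumes delocalized eigenvectors and a spectral gap. None of these guarantees concerns a reweighting iteration.

Regarding reweighting, the choice $g(x)=x^{-1/2}$ gives an affine equivariant form of Weiszfeld's algorithm, analyzed in its original form by Kuhn (1973). It corresponds to the $L_1$-type estimator of location and shape of Roelant and Van Aelst (2007). With a fixed center, power weights give the iteration of Cohen and Peng (2015) for the weights of Lewis (1978). We use ideas from these works, as indicated in the appendices, to control the ranking of the observations.

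Our contributions are the following.

- We strengthen the theorem of Heinonen et al. (2025), weakening its hypothesis and extending its conclusion to all iterations for decreasing $g$ (Theorem 1).
- We determine the critical cluster diameter over all metric spaces, up to an absolute factor for every $\varepsilon$ and with exact constants at both ends of the range (Theorem 2). It does not vanish as $n$ grows.
- We treat any number of outlier clusters and find the exact range of exponents for which separation is guaranteed at every iteration (Theorem 3).
- We treat arbitrary outliers in any embedding dimension and show that exactly one exponent guarantees eventual separation (Theorem 4).

Section 2 recalls the method and Sect. 3 states the results. The examples of Sect. 4 prove their converse parts, and Sect. 5 lists what remains open. Appendix A studies the weight iteration and Appendix B contains the remaining proofs.

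## 2 Weighted kernel point projection

Let $x_1,\dots,x_n$ lie in a metric space $(\mathcal X,d)$. Put $D=\{d^2(x_i,x_j)\}$, $H=I_n-\mathbf 1\mathbf 1^\top/n$ and $A=-HDH/2$. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the largest eigenvalues of $A$, collected in the diagonal matrix $\Lambda$. Let $U\in\mathbb R^{n\times p}$ hold any corresponding orthonormal eigenvectors, and denote its rows by $u_1,\dots,u_n$. Note that $U^\top\mathbf 1=0$.

We write $|\cdot|$ for the Euclidean norm and $\|y\|_V^2=y^\top V^{-1}y$. For a matrix, $\|\cdot\|_{\rm op}$ is the operator norm and $\|\cdot\|_{\rm row}$ the largest Euclidean norm of a row.

Starting from $w_{0,i}=1/n$, Algorithm 1 of Heinonen et al. (2025) computes

$$
m_k=\sum_i w_{k,i}u_i,\qquad S_k=\sum_i w_{k,i}(u_i-m_k)(u_i-m_k)^\top,
$$

$$
b_{k,i}=\|u_i-m_k\|_{S_k}^2,\qquad w_{k+1,i}=\frac{g(b_{k,i})}{\sum_jg(b_{k,j})}.
$$

We take $g$ to be strictly monotone, and positive on $(0,\infty)$. If $g(0)=\infty$, the algorithm breaks down when $m_k$ equals some $u_i$ exactly. Our guarantees concern the steps that are well defined.

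The indices are divided into the bulk $B$, of size $n_1$, and the outliers $O$, of size $n_2$, where $1\le n_2<n_1$. Throughout,

$$
\varepsilon=n_2/n,\qquad s=\varepsilon(1-\varepsilon),\qquad \theta=1-2\varepsilon .
$$

**Definition 1** *Separation holds at step* $N$ if $\max_{i\in B}b_{N-1,i}<\min_{j\in O}b_{N-1,j}$. It holds *eventually* if, provided that all steps are well defined, it holds for all large $N$.

Separation at step $N$ means that the outliers have the $n_2$ largest weights $w_{N,i}$ for increasing $g$, and the $n_2$ smallest for decreasing $g$.

We use two elementary facts. First, the $b_{k,i}$ are invariant under invertible affine maps of the $u_i$. Thus Euclidean data of affine dimension $p$ can be used in place of the $u_i$.

Second, let affinely independent points $v_0,\dots,v_p\in\mathbb R^p$ carry positive weights $\tau_j$ summing to one. Then the squared Mahalanobis distance $b$ of $y=\sum_j\beta_jv_j$, where $\sum_j\beta_j=1$, satisfies

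$$
1+b=\sum_{j=0}^p\beta_j^2/\tau_j. \tag{1}
$$

Indeed, $1+b=\hat y^\top(\sum_j\tau_j\hat v_j\hat v_j^\top)^{-1}\hat y$, where a hat appends a coordinate equal to one.

## 3 Outlier detection guarantees

### 3.1 One cluster of outliers

Let $\tilde D$ be obtained from $D$ by replacing each block of the partition $(B,O)$ with its mean. Denote these means by $\bar d_{11},\bar d_{12},\bar d_{22}$ and put $\Delta=\bar d_{12}-(\bar d_{11}+\bar d_{22})/2$. Under assumptions that imply $\Delta>0$, Heinonen et al. (2025, Theorem 5) prove separation at step 1 for $p=1$ when

$$
\|D-\tilde D\|_{\rm op}\le\theta\sqrt{ns}\,\Delta/\sqrt8. \tag{2}
$$

**Theorem 1** *Let $p=1$ and $M=H(D-\tilde D)H$. Assume that $\|M\|_{\rm op}<2ns\Delta$, and put $\xi=\|M\|_{\rm row}/(\sqrt{ns}\,\Delta)$.*

*(i) If $\xi\le\theta/\sqrt2$, separation holds at step 1.*

*(ii) If $\xi\le\min\{\theta/\sqrt2,1/\sqrt8\}$, separation holds at every step for every decreasing $g$.*

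*(iii) If $\xi\le1/\sqrt8$, separation holds eventually for $g(x)=x^{-1/2}$.*

Since $\|M\|_{\rm row}\le\|M\|_{\rm op}\le\|D-\tilde D\|_{\rm op}$ and $ns\ge1/2$, condition (2) implies all hypotheses of Theorem 1. For fixed $\varepsilon$, the admissible operator norm grows from order $\sqrt n\Delta$ to order $n\Delta$.

### 3.2 The critical diameter

We next give a sharp condition in terms of the metric itself. Let $a$ be the larger of the diameters of the two groups. Let $L>0$ be the smallest distance between a bulk point and an outlier, and put $r=a/L$.

**Theorem 2** *Let $p=1$.*

*(i) If $r\le\theta\sqrt s/4$, separation holds at step 1 for every $g$, and at every step for every decreasing $g$.*

*(ii) For every $\gamma\in(0,1)$ there is $\varepsilon_\gamma>0$ such that the conclusion of (i) also holds if $\varepsilon<\varepsilon_\gamma$ and $r\le\gamma\sqrt{2\varepsilon}$, or if $\theta<\varepsilon_\gamma$ and $r\le\gamma\theta/2$.*

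*(iii) If $r\le\sqrt s/4$, separation holds eventually for $g(x)=x^{-1/2}$.*

*(iv) For every rational $\varepsilon\in(0,1/2)$ and every*

$$
r>\min\left\{s+\sqrt{s^2+2s},\ \frac{\theta}{1+2\varepsilon}\right\},
$$

*there is a sample with these values of $\varepsilon$ and $r$ for which separation fails at step 1.*

Let $r^*(\varepsilon)$ be the infimum of $r$ over the samples with outlier proportion $\varepsilon$, of any size and in any metric space, for which step 1 fails. The minimum in (iv) is at most $\min\{2\sqrt s,\theta\}$, and $4s+\theta^2=1$. Hence Theorem 2 gives

$$
\tfrac14\,\theta\sqrt s\le r^*(\varepsilon)\le\sqrt8\,\theta\sqrt s,
$$

$$
r^*(\varepsilon)\sim\sqrt{2\varepsilon}\quad(\varepsilon\to0),\qquad r^*(\varepsilon)\sim\tfrac12-\varepsilon\quad(\varepsilon\to\tfrac12).
$$

Parts (iii) and (iv) show that iterating helps. The tolerance of a single step vanishes as $\varepsilon\to1/2$, whereas that of the iterated method does not.

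Theorem 2 also has a probabilistic form. Here the distributions may depend on $n$, and independence is not needed.

**Corollary 1** *Let the bulk points be distributed as $X$ and the outliers as $Y$. Let $n_2/n\to\varepsilon\in(0,1/2)$ and $c=(1-2\varepsilon)\sqrt{\varepsilon(1-\varepsilon)}/10$. Assume that there are points $x_n^*,y_n^*$ at distance $\ell_n>0$ such that*

$$
nP\{d(X,x_n^*)>c\ell_n\}+nP\{d(Y,y_n^*)>c\ell_n\}\to0 .
$$

*Then the conclusion of Theorem 2(i) holds with probability tending to one.*

Heinonen et al. (2025, Theorem 6) require the expected squared within-group distances to be $o(1/n)$ and the expected between-group distance to have a positive limit. By Fubini's theorem and Markov's inequality, this implies our assumption. Corollary 1 also covers fixed, non-degenerate distributions.

### 3.3 Several clusters of outliers

Let now $C_0=B$ and let $O$ consist of clusters $C_1,\dots,C_p$, where $p$ is also the embedding dimension. Put $\pi_j=|C_j|/n$, and define $\tilde D$ and $M$ using this finer partition. The matrix $-H\tilde DH/2$ has rank at most $p$. We assume that it has $p$ positive eigenvalues and denote the smallest by $\phi$. For $p=1$ this is the assumption $\Delta>0$.

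We say that $g$ *has order* $\alpha\ne0$ if $g(y)/g(x)$ lies between $1$ and $(y/x)^\alpha$, inclusive, whenever $0<x<y$. Examples are $x^\alpha$ and $(1+x)^\alpha$.

**Theorem 3** *(i) Let $-1<\alpha<1/2$, $\alpha\neq0$, and $\delta>0$. There is $\eta_0>0$, depending only on $\alpha$ and $\delta$, with the following property. If $\delta\le\pi_j\le\pi_0-\delta$ for all $j\ge1$ and*

$$
\sqrt n\,\|M\|_{\rm row}\le\eta_0\phi, \tag{3}
$$

*then separation holds at every step for every $g$ of order $\alpha$.*

*(ii) This statement is false for $g(x)=x^\alpha$ whenever $\alpha\le-1$ or $\alpha\ge1/2$.*

Suppose that the groups have diameters at most $a$ and the sample has diameter $R$. Then the entries of $D-\tilde D$ are at most $4aR$ in absolute value, so (3) follows from $8aR\le\eta_0\phi/n$. Here $\phi/n$ depends only on the block means and the proportions. The tolerance is therefore uniform in both the sample size and the number of iterations.

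### 3.4 Arbitrary outliers

Without a cluster assumption, an outlier may be embedded next to the sample mean, so a single step cannot suffice. To state a result for this case, define

$$
\nu(v)=\min_{c\in\mathbb R}\frac1n\sum_l|v^\top u_l-c|,\qquad d_U(i,j)=\max_{v\ne0}\frac{|v^\top(u_i-u_j)|}{\nu(v)} .
$$

This is a pairwise version of projection outlyingness (Zuo and Serfling 2000), with the mean absolute deviation as the scale. It does not depend on the iteration. Put $c_{p,\varepsilon}=2(1-\varepsilon)\sqrt{p/\theta}$.

**Theorem 4** *Let $p$ and $\varepsilon<1/2$ be arbitrary.*

*(i) If $g(x)=x^{-1/2}$ and*

$$
\min_{i\in B,\,j\in O}d_U(i,j)>c_{p,\varepsilon}\max_{i,i'\in B}d_U(i,i'), \tag{4}
$$

*then separation holds eventually.*

*(ii) For every other power $g(x)=x^\alpha$ this is false, even if $p=1$ and all bulk points coincide.*

*(iii) The order $\sqrt p$ of the constant in (4) cannot be reduced.*

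Condition (4) follows from a bound on the diameter $a_B$ of the bulk in the original metric. Let $R$ be the diameter of the sample. Let $L_p$ be the smallest distance between a bulk point and an outlier in the MDS configuration $U\Lambda^{1/2}$.

**Corollary 2** *If $L_p>c_{p,\varepsilon}(nR^2/\lambda_p)^2a_B$, separation holds eventually for $g(x)=x^{-1/2}$.*

No eigenvalue gap is required. The condition $L_p>0$ is necessary, since points with the same embedding receive the same weight.

## 4 Examples

### 4.1 Data on a line and on a circle

The following two samples prove Theorem 2(iv). In both, $n\to\infty$ with $\varepsilon$ fixed.

On the real line, put one bulk point at $-r$ and the others at $0$. Put one outlier at $1$ and the others at $1+r$. Separation at step 1 requires the sample mean to be below $(1-r)/2$. The mean tends to $\varepsilon(1+r)$, so separation fails for large $n$ if $r>\theta/(1+2\varepsilon)$.

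Next take a circle with the arc length distance. Let $P_+,P_-,Q_-,Q_+$ lie on it in this cyclic order, with consecutive arcs of lengths $r,1,r,1$. Split the bulk evenly between $P_\pm$ and the outliers evenly between $Q_\pm$.

Eigenvectors of $A/n$ with non-zero eigenvalues are functions of the location, and the eigenspaces split into even and odd parts under the reflection exchanging $+$ and $-$. The only non-zero even eigenvalue is $s\Delta=s(1+r)$. On odd vectors, $A/n$ acts as

$$
\frac14\begin{pmatrix}(1-\varepsilon)r^2&\varepsilon(2r+r^2)\\(1-\varepsilon)(2r+r^2)&\varepsilon r^2\end{pmatrix},
$$

with characteristic polynomial $\lambda^2-r^2\lambda/4-sr^2(1+r)/4$. At $\lambda=s(1+r)$ this polynomial is negative exactly when $r^2>2s(1+r)$, that is, when $r>s+\sqrt{s^2+2s}$. The leading eigenvector is then odd.

Now move one outlier from each of $Q_\pm$ to the midpoint of the arc of length $r$ joining them. This preserves $a$, $L$ and the symmetry. The even and odd eigenvalues depend continuously on the masses of the five locations, so the leading eigenvector remains odd for large $n$. The moved outliers are thus embedded midway between the two bulk locations, and separation fails at every step for every $g$. In particular, the order $\sqrt s$ in Theorem 2(iii) is optimal.

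The four-location sample also shows how restrictive (2) is. For any $r$, its largest odd eigenvalue is at least $r\sqrt s/2$, and $A=-M/2$ on odd vectors. Hence $\|D-\tilde D\|_{\rm op}\ge nr\sqrt s$, and (2) forces $r/(1+r)\le\theta/\sqrt{8n}$.

### 4.2 Weights that vary too fast

We prove Theorem 3(ii). Let first $\alpha\ge1/2$, and let the bulk and the outliers be two point masses, so that $M=0$. Let $o_k$ be the ratio of the total weight of the outliers to that of the bulk. By (1), $b_{k,i}$ equals $o_k$ on $B$ and $1/o_k$ on $O$. Thus $o_{k+1}=o_0o_k^{-2\alpha}$, and

$$
\log o_{N-1}=\frac{1-(-2\alpha)^N}{1+2\alpha}\log o_0 .
$$

Since $o_0<1$, separation fails at every even step. For $\alpha>1/2$, including the choice $g(x)=x$, the ranking at those steps is exactly reversed.

Let next $\alpha\le-1$. Place three groups with proportions $4/7,2/7,1/7$ at the vertices $v_0,v_1,v_2$ of a triangle in the plane. Their total weights are updated by $\tau_j'\propto\pi_j\{\tau_j/(1-\tau_j)\}^{-\alpha}$, so $\tau_1/\tau_2$ at least doubles at each step. Given $h>0$, we therefore have $h^2/\tau_2>1/\tau_1$ after some number $k$ of steps. By (1), the point $y=(1+h)v_0-hv_2$ then has a larger Mahalanobis distance than $v_1$.

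Move a single bulk point to $y$ and let $n\to\infty$. Since $y$ lies outside the triangle, it differs from all the weighted means above. By induction, its weight tends to zero at each of the first $k$ steps, and these steps converge to those of the unperturbed sample. Separation thus fails at step $k+1$ for large $n$. On the other hand, $\sqrt n\|M\|_{\rm row}/\phi=O(h)$ uniformly in large $n$, so no $\eta_0$ works for $\delta=1/7$.

### 4.3 Scattered outliers

For Theorem 4(ii), take the real sample $0,0,0,y,1$ with $0<y<1$, the zeros being the bulk. Condition (4) holds. Separation at step $k+1$ is equivalent to $m_k<y/2$, where $m_0=(1+y)/5$ and

$$
m_{k+1}=F(m_k),\qquad F(m)=\frac{\sum_i|x_i-m|^{2\alpha}x_i}{\sum_i|x_i-m|^{2\alpha}} .
$$

*The case $\alpha>0$.* All steps are defined, since at least two locations always have positive weight. For $0\le m\le1/2$ we have $F(m)\ge4^{-\alpha}/5$. If $y<4^{-\alpha}/5$, separation never holds at two consecutive steps.

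*The case $-1/2<\alpha<0$.* For $m\in[2y,1/2]$, all distances $|x_i-m|$ lie in $[y,1]$, and no point has a smaller weight than the point $1$. Hence $y^{-2\alpha}/5\le F(m)\le1/5+y$. For small $y$, the interval $[2y,1/2]$ is therefore invariant and contains $m_0$. All steps are defined and none separates.

*The case $\alpha<-1/2$.* Here $F(m)-y=|m-y|^{-2\alpha}Q(m,y)$, where

$$
Q(m,y)=\frac{(1-y)(1-m)^{2\alpha}-3ym^{2\alpha}}{1+|m-y|^{-2\alpha}\{3m^{2\alpha}+(1-m)^{2\alpha}\}}
$$

is continuous and non-zero near $(1/4,1/4)$. As $-2\alpha>1$, we have $0<|F(m)-y|\le|m-y|/2$ in a neighborhood of that point whenever $m\ne y$. Take $y\ne1/4$ close to $1/4$. Since $m_0-y=(1-4y)/5$, all steps are defined and $m_k\to y$. Separation thus fails for all large $k$.

For Theorem 4(iii), let $p\ge2$ and let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. The outliers are $l$ copies of each $\pm e_j$. The bulk consists of $2l$ copies of each $\pm p^{-1/2}e_j$ and one copy of each point of $\{\pm p^{-1/2}\}^p$. By symmetry, $m_k=0$ and $S_k\propto I_p$ for all $k$, so these last points always tie with the outliers.

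As $l\to\infty$, we have $\varepsilon\to1/3$ and $\nu$ tends to a multiple of the $\ell_1$-norm. Hence $d_U$ tends to a multiple of the $\ell_\infty$-distance, and the ratio of the minimum to the maximum in (4) tends to $(\sqrt p-1)/2$.

## 5 Discussion

We showed that WKPP tolerates within-group variation that does not vanish with the sample size, and that the admissible weight functions depend on the structure of the outliers. For one cluster, every decreasing $g$ works. For an arbitrary number of clusters, the exponent must lie in $(-1,1/2)$. For unstructured outliers it must equal $-1/2$, which supports $g(x)=x^{-1/2}$ as a default.

Three questions remain open. The value of $r^*(\varepsilon)$ at a fixed $\varepsilon$ is determined only up to an absolute factor. The best dependence of $\eta_0$ on $\alpha$ and $\delta$ is not known. Finally, the results on eventual separation give no bound on the number of steps needed.

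## Appendix A: Properties of the weight iteration

The first lemma adapts the contraction idea of Cohen and Peng (2015) to a moving center. We write $\operatorname{cond}$ for the condition number.

**Lemma 1** *Run the iteration on points $y_i\in\mathbb R^p$ with diameter at most $R$ and $S_0\succeq\sigma^2I_p$. If $g$ has order $-\beta$ with $0<\beta<1$, then $\operatorname{cond}(S_k)\le(R^2/\sigma^2)^{1/(1-\beta)}$ for all $k$.*

**Proof of Lemma 1** The number $b^*=R^2/\lambda_{\min}(S_k)$ bounds all $b_{k,i}$. So $h_i=g(b_{k,i})/g(b^*)$ satisfies

$$
1\le h_i\le\{\operatorname{cond}(S_k)R^2/|y_i-m_k|^2\}^\beta .
$$

The matrix $S_{k+1}$ is proportional to $n^{-1}\sum_ih_i(y_i-m_{k+1})(y_i-m_{k+1})^\top$. The latter has smallest eigenvalue at least $\sigma^2$. Its trace is at most $n^{-1}\sum_ih_i|y_i-m_k|^2\le\operatorname{cond}(S_k)^\beta R^2$. Since $\operatorname{cond}(S_0)\le R^2/\sigma^2$, the claim follows by induction. □

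The next proof combines the usual majorization argument for reweighting algorithms with the treatment of data points in Kuhn (1973).

**Lemma 2** *Let $g(x)=x^{-1/2}$ and let all steps be defined. There are positive multiples $V_k$ of $S_k$ that stay in a compact set of positive definite matrices and have the following property. For every limit point $(m,V)$ of $(m_k,V_k)$ there are vectors $z_i$, equal to $(u_i-m)/\|u_i-m\|_V$ whenever $u_i\ne m$, such that*

$$
\|z_i\|_V\le1,\qquad\sum_iz_i=0,\qquad V=\frac1n\sum_i(u_i-m)z_i^\top. \tag{5}
$$

**Proof of Lemma 2** Set $V_0=S_0$ and, recursively,

$$
\rho_{k,i}=\|u_i-m_k\|_{V_k},\qquad W_k=\frac1n\sum_i\rho_{k,i}^{-1},\qquad V_{k+1}=W_kS_{k+1}.
$$

Then $w_{k+1,i}=1/(nW_k\rho_{k,i})$. Put $h_k=m_{k+1}-m_k$ and define the continuous map

$$
T(m,V)=\frac1n\sum_{u_i\ne m}\frac{(u_i-m)(u_i-m)^\top}{\|u_i-m\|_V}.
$$

The definitions give

$$
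T(m_k,V_k)=V_{k+1}+W_kh_kh_k^\top,\qquad W_kh_k=\frac1n\sum_i\frac{u_i-m_k}{\rho_{k,i}}. \tag{6}
$$

Let $\bar\rho_k=n^{-1}\sum_i\rho_{k,i}$ and $\Phi_k=2\bar\rho_k+\log\det V_k$. Averaging the inequality $2\rho_{k+1,i}\le\rho_{k,i}+\rho_{k+1,i}^2/\rho_{k,i}$ gives $2\bar\rho_{k+1}\le\bar\rho_k+p$. Also $\bar\rho_k=\operatorname{tr}\{V_k^{-1}T(m_k,V_k)\}$. Hence

$$
\Phi_k-\Phi_{k+1}\ge\{\operatorname{tr}(V_k^{-1}V_{k+1})-\log\det(V_k^{-1}V_{k+1})-p\}+W_k\|h_k\|_{V_k}^2, \tag{7}
$$

and both terms on the right are non-negative.

By Lemma 1, $\operatorname{cond}(V_k)$ is bounded. With $\lambda=\lambda_{\max}(V_k)$, we thus have $\Phi_0\ge\Phi_k\ge c\lambda^{-1/2}+p\log\lambda-c'$ for constants $c,c'>0$. This proves the compactness claim and bounds $\Phi_k$ from below. It follows that $W_k$ is bounded away from zero and that both terms in (7) tend to zero. Therefore

$$
V_{k+1}-V_k\to0,\qquad W_k|h_k|^2\to0,\qquad h_k\to0 .
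$$

By (6), every limit point satisfies $V=T(m,V)$, which is the last identity in (5).

For a given $m$, this equation has at most one positive definite solution. Indeed, let $V,V'$ be solutions and let $c$ be minimal with $V\preceq cV'$. Then $V=T(m,V)\preceq\sqrt c\,T(m,V')=\sqrt c\,V'$, so $c\le1$. By symmetry, $V=V'$.

It remains to find the $z_i$. We distinguish three cases.

*The point $m$ is not among the $u_i$.* Then $W_k$ is bounded along the relevant subsequence, and (6) gives $\sum_iz_i=0$.

*The point $m$ is among the $u_i$, and $m_k$ does not converge.* Since $m_k$ is bounded and $h_k\to0$, its limit points form a connected set with more than one element. So $m$ is a limit of limit points that are not data points. Apply the first case to them, and pass to a subsequence along which their matrices and vectors $z_i$ converge. This gives the required vectors for a limit point $(m,V')$, and $V'=V$ by uniqueness.

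*The point $m$ occurs $n_0\ge1$ times among the $u_i$, and $m_k\to m$.* By uniqueness, $V_k\to V$. Put $q=\sum_{u_i\ne m}z_i$. Then $nW_k(m_{k+1}-m)\to q$ and $nW_k\|m_k-m\|_V\to n_0$, so

$$
\|m_{k+1}-m\|_V/\|m_k-m\|_V\to\|q\|_V/n_0 .
$$

Convergence of $m_k$ forces $\|q\|_V\le n_0$. We take $z_i=-q/n_0$ when $u_i=m$. □

**Lemma 3** *Let $p=1$ and assume that*

$$
\min_Ou-\max_Bu>\max_Bu-\min_Bu. \tag{8}
$$

*(a) Separation holds at step 1 if and only if $\min_Bu+\min_Ou>0$. In that case it holds at every step for every decreasing $g$.*

*(b) Separation holds eventually for $g(x)=x^{-1/2}$.*

**Proof of Lemma 3** Put $c=(\min_Bu+\min_Ou)/2$. By (8), $\max_Bu<c<\min_Ou$. Separation at step $k+1$ is equivalent to $m_k<c$, and $m_0=0$. This gives the first claim.

Suppose that $m_0<c$, $m_k<c$ and $g$ is decreasing. Then $w_{k+1}$ is a convex combination of uniform distributions on sets of the form $\{i:|u_i-m_k|\le x\}$. If such a set contains no outlier, its mean is at most $\max_Bu<c$. Otherwise it contains the whole bulk and omits only the largest outliers, so its mean is at most $m_0<c$. Hence $m_{k+1}<c$, proving (a).

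For (b), a limit point $m>\max_Bu$ would make $n_1>n/2$ of the $z_i$ in Lemma 2 equal to the same unit vector, contradicting (5). Thus $\limsup_km_k\le\max_Bu<c$. □

## Appendix B: Proofs

Let $t\in\mathbb R^n$ equal $-\varepsilon$ on $B$ and $1-\varepsilon$ on $O$. For the partition $(B,O)$, direct computation gives

$$
|t|^2=ns,\qquad -H\tilde DH/2=\Delta tt^\top,\qquad t^\top At=ns\Delta|t|^2 .
$$

Let $\mathcal V=\{\mathbf 1,t\}^\perp$ be the space of vectors with mean zero on each group. We begin with an elementary angle bound of the type given by Davis and Kahan (1970).

**Lemma 4** *Assume that $v^\top Av\le n\mu|v|^2$ on $\mathcal V$, where $0\le\mu<s\Delta$. Then every leading eigenvector of $A$ can be scaled to the form $u=t+v$, where $v\in\mathcal V$, $|v|<|t|$ and $n(s\Delta-\mu)|v|^2\le t^\top Av$.*

**Proof of Lemma 4** Since $\lambda_1\ge ns\Delta>n\mu\geq 0$, the eigenvector is orthogonal to $\mathbf 1$ and does not lie in $\mathcal V$. This gives the form $t+v$. Multiplying the eigenvalue equation by $t$ and by $v$ yields

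$$
(\lambda_1-ns\Delta)|t|^2=t^\top Av=\lambda_1|v|^2-v^\top Av\ge(\lambda_1-n\mu)|v|^2,
$$

from which both inequalities follow. □

**Proof of Theorem 1** We have $A=\Delta tt^\top-M/2$, so Lemma 4 applies with $\mu=\|M\|_{\rm op}/(2n)$. The eigenvalue equation shows that $u$ is a positive multiple of $t+e$, where $e=-Mu/(2ns\Delta)$. Moreover,

$$
|e_i|\le\xi\,\frac{|u|}{2|t|},\qquad\frac{|u|}{2|t|}<\frac1{\sqrt2}.
$$

If $\xi\le\theta/\sqrt2$, then $|e_i|<\theta/2$. So $|t_i+e_i|$ is below $1/2$ on $B$ and above $1/2$ on $O$, proving (i).

If $\xi\le1/\sqrt8$, then $|e_i|<1/4$, which implies (8). Parts (ii) and (iii) now follow from Lemma 3. □

**Proof of Theorem 2** Part (iv) was proved in Sect. 4.1. Scale the metric so that $L=1$. Write $\|v\|=|v|/\sqrt n$ and $\kappa=r(1+2r)$.

The within-group entries of $D$ lie in $[0,r^2]$ and the between-group entries in $[1,(1+2r)^2]$. In particular, $\Delta\ge1-r^2$. By the triangle inequality, two entries in the same row or column of an off-diagonal block differ by at most $2\kappa$.

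For $v\in\mathcal V$, put $q_1=n^{-1}\sum_B|v_i|$ and $q_2=n^{-1}\sum_O|v_i|$. As $v$ sums to zero on each group, we may subtract from a row of $D$ its midrange on each group. This gives

$$
\frac{|(Dv)_i|}n\le\begin{cases}r^2q_1/2+\kappa q_2,&i\in B,\\ \kappa q_1+r^2q_2/2,&i\in O.\end{cases} \tag{9}
$$

Consequently,

$$
\frac{v^\top Av}{n^2}\le\frac{r^2}4(q_1^2+q_2^2)+\kappa q_1q_2,\qquad\frac{t^\top Av}{n^2}\le\frac s2\Big(\kappa+\frac{r^2}2\Big)\|v\|. \tag{10}
$$

The Cauchy–Schwarz inequality gives $q_1^2/(1-\varepsilon)+q_2^2/\varepsilon\le\|v\|^2$. Hence $v^\top Av\le n\mu|v|^2$, where $\mu$ is the largest eigenvalue of

$$
\begin{pmatrix}(1-\varepsilon)r^2/4&\kappa\sqrt s/2\\ \kappa\sqrt s/2&\varepsilon r^2/4\end{pmatrix}. \tag{11}
$$

*Parts (i) and (iii).* Let $r\le\sqrt s/4$, so that $r\le1/8$. Then $\kappa\le5r/4$ and $\kappa+r^2/2\le4r/3$. Moreover,

$$
\mu\le r^2/4+\kappa\sqrt s/2\le11s/64,\qquad s\Delta\ge63s/64 .
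$$

Lemma 4 and (10) give $u=t+v$ with $\|v\|\le32r/39\le r$. In particular, $n^{-1}\sum_i|u_i|\le2s+r$.

Let $\omega_1,\omega_2$ be the ranges of $u$ on $B$ and $O$. Put $I_1=n^{-1}\sum_B|u_i|$ and $I_2=n^{-1}\sum_O|u_i|$. From $2\lambda_1(u_i-u_{i'})=-\sum_l(D_{il}-D_{i'l})u_l$ we obtain

$$
2\lambda_1\omega_1/n\le r^2I_1+2\kappa I_2,\qquad2\lambda_1\omega_2/n\le2\kappa I_1+r^2I_2 .
$$

Since $\lambda_1/n\ge s(1-r^2)$, adding these yields

$$
\omega_1+\omega_2\le\frac{(\kappa+r^2/2)(2s+r)}{s(1-r^2)}\le\frac43\cdot\frac{64}{63}\cdot\frac54\cdot\frac r{\sqrt s}\le\frac{1.7\,r}{\sqrt s}. \tag{12}
$$

The group means of $u$ are $-\varepsilon$ and $1-\varepsilon$. As $\omega_1+\omega_2<1/2$, condition (8) holds, and Lemma 3(b) proves (iii). Furthermore, $\min_Bu+\min_Ou\ge\theta-\omega_1-\omega_2$. This is positive when $r\le\theta\sqrt s/4$, so Lemma 3(a) proves (i).

*Part (ii), $\theta\to0$.* For small $\theta$, the bound $r\le\gamma\theta/2$ implies $r\le\sqrt s/4$. The first inequality in (12) then gives $\omega_1+\omega_2\le2r\{1+O(r)\}<\theta$, and we conclude as above.

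*Part (ii), $\varepsilon\to0$.* Let $r\le\gamma\sqrt{2\varepsilon}$. All error terms below are uniform over the samples. By (11), $\mu\le\{\mu_\gamma+o(1)\}\varepsilon$, where

$$
\mu_\gamma=\gamma^2/4+\sqrt{\gamma^4/16+\gamma^2/2}<1 .
$$

Since $s\Delta\ge\{1-o(1)\}\varepsilon$, Lemma 4 applies. It gives $u=t+v$ with $\|v\|<\sqrt\varepsilon$, so $q_1\le\sqrt\varepsilon$ and $q_2\le\varepsilon$.

The vector $-Dt/n$ equals $-\varepsilon+o(\varepsilon)$ on $B$ and $\varepsilon+o(\varepsilon)$ on $O$. By (9), $\psi=-Du/n$ therefore satisfies

$$
\psi_i=-\varepsilon+o(\varepsilon)\quad(i\in B),\qquad|\psi_j-\varepsilon|\le\{\sqrt2+o(1)\}\varepsilon\quad(j\in O).
$$

The mean of $\psi$ is thus $-\varepsilon+o(\varepsilon)$. Hence $2\lambda_1u/n=H\psi$ is $o(\varepsilon)$ on $B$ and at least $\{2-\sqrt2-o(1)\}\varepsilon$ on $O$. Both conditions of Lemma 3(a) hold for small $\varepsilon$. □

**Proof of Corollary 1** By the union bound, with probability tending to one we have $a\le2c\ell_n$ and $L\ge(1-2c)\ell_n$. As $c\le1/40$, this gives $r\le0.22(1-2\varepsilon)\sqrt{\varepsilon(1-\varepsilon)}$. Theorem 2(i) then applies for large $n$. □

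**Proof of Theorem 3** Part (ii) was proved in Sect. 4.2. Put $\eta=\sqrt n\|M\|_{\rm row}/\phi$ and assume $\eta\le1/2$.

*Reduction to a perturbed simplex.* Write $A=\tilde U\tilde\Lambda\tilde U^\top+E$, where the first term is the rank $p$ eigendecomposition of $-H\tilde DH/2$ and $E=-M/2$. The columns of $\tilde U$ are centered and constant on the groups, so $\tilde U^\top E\tilde U=0$. The Courant–Fischer theorem then gives $\lambda_p\ge\phi$.

Since $\|E\|_{\rm op}\le\sqrt n\|E\|_{\rm row}\le\phi/2$, the matrix

$$
(I_n-\tilde U\tilde U^\top)U=(I_n-\tilde U\tilde U^\top)EU\Lambda^{-1}
$$

has norm at most $1/2$. Thus $G=\tilde U^\top U$ is invertible with $\|G^{-1}\|_{\rm op}\le2$. The equation $U\Lambda=AU$ now gives

$$
\sqrt n\,U\Lambda G^{-1}\tilde\Lambda^{-1}=\sqrt n\,\tilde U+\sqrt n\,EUG^{-1}\tilde\Lambda^{-1}.
$$

By affine invariance, we may run the iteration on the rows $y_i$ of this matrix. They satisfy $|y_i-v_j|\le\eta$ for $i\in C_j$, where $v_j$ is the common row of $\sqrt n\tilde U$ on $C_j$.

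Under the weights $\pi_j$, the $v_j$ have mean zero and identity covariance. Hence $|v_j-v_l|^2=1/\pi_j+1/\pi_l\in[4,2/\delta]$ for $j\ne l$. So the $y_i$ have diameter at most $R=\sqrt{2/\delta}+1$, and $S_0\succeq I_p/4$. Note also that $p+1\le1/\delta$.

Below, constants depend only on $\alpha$ and $\delta$, and $o(1)$ refers to $\eta\to0$, uniformly in the sample and in $k$. Let $\tau_j$ be the total weight of $C_j$ under $w_k$, and let $\tilde S_k$ be the covariance matrix of the $v_j$ under these weights. Then $S_k-\tilde S_k=O(\eta)$ and $|m_k-\sum_j\tau_jv_j|\le\eta$. If the smallest eigenvalue of $S_k$ or $\tilde S_k$ is bounded below by a positive constant, (1) therefore gives

$$
b_{k,i}=1/\tau_j-1+o(1),\qquad i\in C_j. \tag{13}
$$

*The case $-1<\alpha<0$.* We show that the condition

$$
\tau_0/\tau_j\ge\pi_0/\pi_j\quad\text{for all }j\ge1 \tag{14}
$$

implies separation at step $k+1$. This suffices, because (14) holds for $w_0$, and separation at step $k+1$ implies (14) for $w_{k+1}$.

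By Lemma 1, $\operatorname{cond}(S_k)\le K^2$ for a constant $K$. Put $\zeta=1/\{R(K+1)\}$, and let $\eta$ be so small that $x=\zeta R+2\eta<2/(K+1)$.

If $1-\tau_0\le\zeta$, then all bulk points are within Euclidean distance $x$ of $m_k$. All outliers are at distance at least $2-x>Kx$, and separation follows.

If $1-\tau_0>\zeta$, we use $\tau_0\ge\pi_0\ge\delta$, which follows from (14), to get

$$
\operatorname{tr}\tilde S_k=\sum_{j<l}\tau_j\tau_l|v_j-v_l|^2\ge4\delta\zeta .
$$

For small $\eta$, this gives $\lambda_{\min}(S_k)\ge2\delta\zeta/(pK^2)$, so (13) holds. By (14), $1/\tau_j-1/\tau_0\ge\delta$, and separation follows again.

*The case $0<\alpha<1/2$.* Fix $\gamma>0$ with $1+\gamma<(1+\delta)^{1-2\alpha}$. We prove by induction that

$$
1+\gamma\le\tau_0/\tau_j\le\pi_0/\pi_j\quad\text{for all }j\ge1. \tag{15}
$$

This holds for $w_0$, since $\pi_0/\pi_j\ge1+\delta$. If it holds for $w_k$, then $\tau_0\ge\delta$ and $\tau_j\ge\delta^2$, so $\tilde S_k\succeq\delta^2I_p$. Thus (13) holds, and separation at step $k+1$ follows from $1/\tau_j-1/\tau_0\ge\gamma$.

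As $g$ is increasing, separation gives the upper bound in (15) for the new totals $\tau_j'$. For the lower bound, note that $\tau_j\le\tau_0$ and $\tau_0+\tau_j\le1$ imply $(1-\tau_j)/(1-\tau_0)\le\tau_0/\tau_j$. Hence

$$
\frac{1/\tau_j-1}{1/\tau_0-1}\le(\tau_0/\tau_j)^2\le(\pi_0/\pi_j)^2 .
$$

The denominator on the left is at least $\delta^2$. Since $g$ has order $\alpha$, (13) yields

$$
\tau_0'/\tau_j'\ge(\pi_0/\pi_j)^{1-2\alpha}\{1-o(1)\}\ge1+\gamma
$$

for small $\eta$. □

**Proof of Theorem 4** Parts (ii) and (iii) were proved in Sect. 4.3. For (i), by compactness it suffices to show that

$$
\max_{i\in B}\|u_i-m\|_V<\min_{j\in O}\|u_j-m\|_V
$$

at every limit point $(m,V)$ in Lemma 2.

We first prove a centered version of the ellipsoid bound of Lewis (1978). Since $\sum_iz_i=0$, for all $v\in\mathbb R^p$ and $c\in\mathbb R$ we have

$$
v^\top Vv=\frac1n\sum_i(v^\top u_i-c)\,v^\top z_i .
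$$

As $|v^\top z_i|\le(v^\top Vv)^{1/2}$, this gives $v^\top Vv\le\nu(v)^2$. Multiplying the last identity in (5) by $V^{-1}$ and taking traces gives $n^{-1}\sum_i\|u_i-m\|_V=p$. By the Cauchy–Schwarz inequality,

$$
\nu(v)^2\le\Big\{\frac1n\sum_i|v^\top(u_i-m)|\Big\}^2\le p\,v^\top Vv .
$$

Passing to the dual norms, we obtain

$$
d_U(i,j)\le\|u_i-u_j\|_V\le\sqrt p\,d_U(i,j). \tag{16}
$$

Next we locate $m$ by the angle argument for spatial medians in Minsker (2015). All lengths and angles now refer to $\|\cdot\|_V$. Let $a_V$ be the diameter of the bulk. Let $u_l$ be a bulk point farthest from $m$, at distance $h$.

If $h>a_V$, then for every $i\in B$ the angle between $z_i$ and $z_l$ has cosine at least $(1-a_V^2/h^2)^{1/2}$. Taking the inner product of $\sum_iz_i=0$ with $z_l$ gives $n_1(1-a_V^2/h^2)^{1/2}\le n_2$, that is,

$$
h\le(1-\varepsilon)a_V/\sqrt\theta .
$$

This also holds if $h\le a_V$, because $(1-\varepsilon)^2\ge\theta$. By (4) and (16), every outlier $j$ satisfies

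$$
\|u_j-u_l\|_V>2(1-\varepsilon)a_V/\sqrt\theta\ge2h .
$$

Hence $\|u_j-m\|_V>h$, as required. □

**Proof of Corollary 2** Put $\Gamma=nR^2/\lambda_p$. For $|v|=\sqrt n$, the vector $f=Uv$ has mean zero and mean square one. Write $f=Ah$, where $h=U\Lambda^{-1}v$ is centered and $|h|\le\sqrt n/\lambda_p$. Since $|D_{il}-D_{jl}|\le2R\,d(x_i,x_j)$,

$$
|f_i-f_j|=\frac12\Big|\sum_l(D_{il}-D_{jl})h_l\Big|\le\Gamma\,d(x_i,x_j)/R .
$$

In particular, $\max_l|f_l|\le\Gamma$. From $1=n^{-1}\sum_lf_l(f_l-c)$, valid for all $c$, we get $\nu(v)\ge1/\Gamma$. Thus $d_U(i,i')\le\Gamma^2a_B/R$ on the bulk.

On the other hand, $\nu(v)\le1$ and $\lambda_1\le nR^2$. For $i\in B$ and $j\in O$, this gives

$$
d_U(i,j)\ge\sqrt n\,|u_i-u_j|\ge\sqrt{n/\lambda_1}\,L_p\ge L_p/R .
$$

So (4) holds. □
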